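# Krylov Iteration Is IO-Optimal for Tiled Black-Box Kernel Regression at Moderate Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression on $N$ points in dimension $d$ requires solving a dense $N\times N$ linear system. Tiling and recomputation, as in FlashAttention, apply the kernel matrix to a vector with $O(N^2d^2/M)$ slow-memory accesses, given $M$ fast words of $b$ bits. A Krylov solver repeats this $O(\sqrt\kappa\log(1/\varepsilon))$ times for condition number $\kappa$ and relative error $\varepsilon$.

We prove that the product of these costs is optimal among randomized algorithms that treat the kernel as a black box and process one tile of a fixed partition at a time. The result holds when $\kappa$ exceeds a constant and $\kappa/\varepsilon$ is at most a small fixed power of both $Nd/M$ and $M/(bd^2)$. Algorithms may select tiles adaptively, store arbitrary nonlinear summaries, and compute without limit.

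In the corresponding parameter range, the same proof shows that $P$ devices holding one tile each must exchange $\Omega(\sqrt\kappa\log(1/\varepsilon)N\sqrt P)$ bits to solve a positive definite system. This holds for any number of rounds and is tight up to the word length.

## 1 Introduction

FlashAttention [1] avoids moving an $N\times N$ matrix between slow GPU memory (HBM) and fast on-chip memory (SRAM) by regenerating each tile when it is needed. Its authors suggest kernel regression as another target for this approach. Existing kernel software evaluates matrix–vector products without storing the matrix and passes them to an iterative solver [2, 3].

This fuses one iteration, but the solver still regenerates the whole matrix about $\sqrt\kappa\log(1/\varepsilon)$ times. Each time, it extracts only $O(B)$ numbers from a tile with $B^2$ entries. It could instead factor the tile, cache a compressed copy, build a preconditioner, or revisit the most useful tiles first. Can such methods bring the cost of a whole solve close to that of one attention pass?

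Known lower bounds do not settle this. IO bounds for attention concern a constant number of passes over the matrix [5, 6, 7]. Iteration bounds restrict the solver to matrix–vector queries or to linear combinations of prescribed vectors [9–13]. A fused GPU kernel sees a whole tile and obeys neither restriction.

We show that no processing of the tiles improves on Krylov iteration by more than a constant factor in the worst case. All our lower bounds assume a partition chosen without looking at the matrix, and a moderate value of $\kappa/\varepsilon$.

- **Tight IO complexity.** For black-box kernels, tiled regression takes $\Theta(\sqrt\kappa\log(1/\varepsilon)\,N^2d^2/M)$ HBM accesses (Proposition 1 and Theorem 2).
- **Recomputation is necessary.** A solver must perform $\Omega(\sqrt\kappa\log(1/\varepsilon))$ sweeps' worth of tile visits, even if it may record $N^2/\mathrm{poly}(\kappa/\varepsilon)$ arbitrary bits about the tiles (Theorem 3).
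- **Multiple devices and streaming.** For explicit matrices, we obtain a communication bound that is tight up to the word length, and a tight pass bound for streams in tile order (Corollaries 4 and 5).

To our knowledge, these are the first such bounds with the full Krylov rate that allow arbitrary messages about each tile. Appendix A discusses earlier work and the ideas we borrow.

## 2 Background

### 2.1 Kernel Regression

We are given distinct points $u_1,\dots,u_N\in\mathbb R^d$, labels $y\in\mathbb R^N$, a positive semidefinite kernel $K$, and a ridge $\lambda>0$. Let
$$A=(K(u_i,u_j))_{i,j}+\lambda\,\mathrm{Id},\qquad x=A^{-1}y .$$
The solver is told an interval containing the spectrum of $A$, with endpoints in ratio $\kappa$. An *$\varepsilon$-solution* is a vector $\hat x$ with $\|\hat x-x\|\le\varepsilon\|x\|$. Throughout, $0<\varepsilon\le1/2$ and
$$L=\sqrt\kappa\,\ln(1/\varepsilon),\qquad \Lambda=\kappa/\varepsilon .$$
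Note that $L\le\Lambda$. Unmarked norms are Euclidean or operator norms.

### 2.2 Tiled Algorithms

SRAM holds $M$ words of $b$ bits, including the control state. An HBM address fits in a word. The cost is the number of words read from or written to HBM.

Fix a block size $B$ with $M/(10d)\le B\le M/(5d)$, and assume $N=kB$. A *tiled algorithm* first splits the points into $k$ blocks of size $B$. The split may depend on the points, labels and random coins, but not on kernel values.

The algorithm accesses the kernel only during *visits*. A visit to the tile $\{I,J\}$, where $I\ne J$, holds blocks $I$ and $J$ in SRAM and begins by loading at least one of them. During the visit, the algorithm may evaluate the black box $K$ on any two of these $2B$ points, access HBM, and use unlimited computation and scratch space. Only the contents of SRAM and HBM survive the visit. Tiles may be chosen adaptively, and computation between visits is unrestricted.

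The model includes conjugate gradients, coordinate descent on the chosen blocks, stochastic methods that sample tiles, Nyström preconditioners built from whole blocks, and caches of quantized or low-rank tiles.

## 3 Tiled Kernel Regression: Algorithm, Analysis, and Extensions

We recall the standard upper bound, give the matching lower bound, and extend it to two other settings. All proofs are in Appendix B.

### 3.1 A Krylov Solver with Tiling and Recomputation

Scale the problem so that $\|y\|=1$ and the spectrum lies in $[1/\kappa,1]$. Let $\psi$ map this interval affinely onto $[-1,1]$, and let $T_j$ be the Chebyshev polynomials. Define coefficients $c_j$ by
$$1-t\sum_{j<q}c_jT_j(\psi(t))=\frac{T_q(\psi(t))}{T_q(\psi(0))},\qquad q=\lceil\sqrt\kappa\ln(4/\varepsilon)\rceil .$$

**Algorithm 1: Tiled Chebyshev iteration**

1. Set $v_0=y$ and $\hat x=c_0y$.
2. For $j=1,\dots,q-1$:
   - For each block $I$, keep its points and an accumulator in SRAM. Stream the blocks $J$ and add $A_{IJ}(v_{j-1})_J$ to the accumulator, recomputing the entries on chip. Write the result to HBM.
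   - Form $v_j=2\psi(A)v_{j-1}-v_{j-2}$, or $v_1=\psi(A)v_0$ if $j=1$. Add $c_jv_j$ to $\hat x$.
3. Return $\hat x$.

**Proposition 1.** *With words of $\Theta(\log(N\Lambda))$ bits, Algorithm 1 returns an $\varepsilon$-solution using $O(LN^2d^2/M)$ HBM accesses and $O(N)$ extra words of HBM.*

### 3.2 Analysis: IO Complexity of Tiled Solvers

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $\kappa\ge C$ and*
$$b\,d^2\Lambda^{C}\le M\le Nd\,\Lambda^{-C}.$$
*Every randomized tiled algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on every instance with condition number at most $\kappa$ makes $\Omega(LN^2d^2/M)$ HBM accesses in the worst case.*

Up to the factors $b$ and $\Lambda^C$, this is the range $d^2\le M\le Nd$ in which FlashAttention improves on storing the matrix.

We derive Theorem 2 from a result about a stronger model. Partition a symmetric matrix into $k\times k$ tiles of side $B$, now with any $k$ and $B$, and identify each tile with its transpose. A *tile protocol* knows $y$ and all diagonal tiles. It adaptively asks at most $S$ binary questions, each an arbitrary measurable function of one off-diagonal tile, and then outputs $\hat x$. It may use randomness, including in the choice of partition. A *visit* is a maximal run of consecutive questions about the same tile.

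Let $W$ be a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $k,B\ge\Lambda^C$. Let*
$$A=(2+9/\kappa)\,\mathrm{Id}-W,$$
*and let $y$ be a nonzero constant vector. Consider a tile protocol with at most $S$ questions and $T$ visits, where either*

1. *$T\le cLk^2$ and $S\le N^2\Lambda^{-C}$, or*
2. *$S\le cLk^2B$, with no restriction on $T$.*

*Then, with probability at least $9/10$, we have $\|W\|\le2+9/(2\kappa)$ and the output is not an $\varepsilon$-solution.*

The bound on $\|W\|$ puts the spectrum of $A$ in $[9/(2\kappa),\,9/2]$.

The proof assigns each tile a *deficit*. This measures how much of the tile's contribution to the true solution is lost when the tile is replaced by its conditional mean given the answers so far. A tile acts on one block of the solution, and that block depends on the other tiles. We show that, as a result, almost no tile can have a deficit below $1-O(1/\sqrt\kappa)$ times the average deficit. So while half of the tiles remain nearly unchanged, the average can fall only by a factor $1-O(1/\sqrt\kappa)$. Changing half of the tiles substantially takes $\Omega(k^2)$ visits and, on average, $\Omega(k^2B)$ bits.

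### 3.3 Extensions: Multiple Devices and Streaming

These extensions concern explicitly given real matrices, so they need no black-box assumption. In both, $C$ is a sufficiently large absolute constant, $\kappa\ge C$, and $k,B\ge\Lambda^C$. A solver must find an $\varepsilon$-solution with probability at least $1/2$ for every positive definite system with condition number at most $\kappa$.

**Corollary 4.** *Suppose that each of $P=\binom k2$ devices holds one off-diagonal tile, and that all know $y$ and the diagonal tiles. Every solver communicates $\Omega(LN\sqrt P)$ bits in the worst case, even with a shared blackboard and unlimited rounds.*

Algorithm 1 uses $O(LN\sqrt P)$ words here, since each device sends two vectors of length $B$ per iteration.

**Corollary 5.** *Suppose that the upper triangle is streamed tile by tile. Every solver with at most $B^2\Lambda^{-C}$ bits of memory needs $\Omega(L)$ passes.*

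Taking $k$ polynomial in $\Lambda$ allows $N^2/\mathrm{poly}(\Lambda)$ bits of memory. Algorithm 1 attains $O(L)$ passes with $O(N)$ words.

## 4 Limitations and Future Directions

**Changing the partition.** The proof uses the conditional independence of tiles. It does not cover solvers that regroup the points during the computation or process several off-diagonal tiles jointly.

**Specific kernels.** Theorem 2 concerns solvers that work for every kernel. A known kernel may have exploitable structure, such as low rank or a multipole expansion.

**Parameter range.** The constants are large and unoptimized, so the results are asymptotic. We do not determine the complexity when $\kappa/\varepsilon$ exceeds the stated range.

## A Related Work

**IO lower bounds.** Building on the pebble game [4], Saha and Ye [5] prove that FlashAttention is optimal for $M\ge d^2$ among algorithms that compute the scores. Later work treats the backward pass [6] and its derivative [7]. FlashSinkhorn [8] applies tiling inside an iterative method. These works do not give a lower bound that grows with the iteration count of a solver.

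**Iteration lower bounds.** Matrix–vector lower bounds are known for deterministic and randomized algorithms [9–12]. The use of Wigner matrices as hard instances appears in [10]. Arjevani and Shamir [13] obtain $\sqrt\kappa$-type round bounds for distributed optimization under a structural restriction on the vectors that machines compute.

**Unrestricted communication.** Lower bounds with arbitrary messages are known for regression, linear systems and convex optimization [14–16]. They capture the dependence on dimension, precision or the number of parties. Corollary 4 multiplies the communication of one iteration by the Krylov iteration count.

**Borrowed techniques.** The cleanup step in Lemma 7 is adapted from Girish, Sinha, Tal and Wu [17], who use it for Gaussian communication protocols. Lemma 6 is a standard cavity calculation. The deficit recursion is analogous to the state evolution bounds for first-order methods in [18]. The new steps are Lemmas 8 and 9, which control this recursion for arbitrary tile protocols.

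## B Proofs

### B.1 Setup

We may fix the protocol's coins. By permutation invariance of $W$, we may also fix the partition. Scale $y$ so that $\|y_I\|=1$ for every block $I$.

Assume $\kappa\ge10^5$. Put $\gamma=9/\kappa$ and $z=2+\gamma$. Define $\rho\in(0,1)$ and $a$ by
$$\rho+\rho^{-1}=z,\qquad a=\rho^2(1+a).$$
Then $\rho\ge e^{-3/\sqrt\kappa}$ and $1\le a\le(1-\rho^2)^{-1}\le\kappa$.

For $I\ne J$, write $W_{IJ}=Z_{IJ}/\sqrt k$. Each $Z_{IJ}=Z_{JI}^\top$ has independent $\mathcal N(0,1/B)$ entries. There are $m=\binom k2\ge k^2/4$ independent off-diagonal tiles.

We use the Gaussian Poincaré inequality and the following facts.

- **(F1)** $\Pr[\|W\|>2+s]\le2e^{-Ns^2/4}$ for $s>0$. Each fixed moment of $\|Z_{IJ}\|$ is bounded by a constant [19].
- **(F2)** The expected spectral distribution of $W$ is within Kolmogorov distance $O(N^{-1/4})$ of the semicircle law on $[-2,2]$ [20]. Under that law, $1/(z-t)$ has mean $\rho$.
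- **(F3)** If $\zeta$ is standard Gaussian in dimension at most $N$, and $G$ is symmetric, then $\Pr[|\zeta^\top G\zeta-\operatorname{tr}G|>sN\|G\|]\le2e^{-\Omega(N\min(s,s^2))}$ [21].

**Error terms.** Let
$$\delta=1/k+1/B+S/N^2 .$$
In both cases of Theorem 3, $\delta\le3\Lambda^{1-C}\le1/16$.

We consider families of random variables indexed by a block, by an ordered pair of distinct blocks, or by nothing. Let $\overline{\mathbb E}$ denote expectation together with the uniform average over indices.

- A family $X$ is *tame* if $\overline{\mathbb E}|X|^p\le\kappa^{C_p}$ for every integer $p\ge1$.
- It is *negligible* if it is tame and $\overline{\mathbb E}|X|\le\kappa^{C_0}\delta^{c_0}$.

The positive constants $C_p,C_0,c_0$ may change between statements. They never depend on the parameters, the protocol, or the times considered. For vectors and matrices, these terms refer to the norm. Write $X\approx Y$ if $X-Y$ is negligible, and $X\lesssim Y$ if $X\le Y+E$ for some negligible $E$.

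Both classes are closed under sums, averages over an index, and conditional expectations, the last two by Jensen's inequality. Products of tame families are tame. A negligible family times a tame one is negligible, because
$$\overline{\mathbb E}|XY|\le(\overline{\mathbb E}|X|)^{1/2}(\overline{\mathbb E}|X|Y^2)^{1/2}.$$
Finally, $\|X\|^2\approx0$ implies $X\approx0$. Each lemma below uses these rules a bounded number of times.

### B.2 Structure of the Solution

Let $\mathcal E$ be the event $\|W\|\le2+\gamma/2$. By (F1), the indicator of its complement is negligible. We redefine $x$ to be $0$ outside $\mathcal E$.

Let $W^{(I)}$ be $W$ with the rows and columns of block $I$ deleted. Set $G^{(I)}=(z\,\mathrm{Id}-W^{(I)})^{-1}$ if $\|W^{(I)}\|\le2+\gamma/2$, and $G^{(I)}=0$ otherwise. Define
$$x^{(I)}=G^{(I)}y_{-I},\qquad \sigma_I^2=\frac{\|x^{(I)}\|^2}{k},\qquad h_I=y_I+\frac1{\sqrt k}\sum_{J\ne I}Z_{IJ}x^{(I)}_J .$$
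Always $\|G^{(I)}\|\le2/\gamma$ and $\sigma_I\le2/\gamma$. The vector $x^{(I)}$ depends only on tiles that do not meet block $I$.

**Lemma 6.** *The vectors $x_I$, $x_J^{(I)}$ and $h_I$ are tame, and*
$$x_J^{(I)}\approx x_J,\qquad x_I\approx\rho h_I,\qquad \|x_I\|^2\approx a,\qquad \|h_I\|^2\approx1+a .$$

*Proof.* Given $x^{(I)}$, the vector $h_I-y_I$ has law $\mathcal N(0,\sigma_I^2\mathrm{Id}/B)$. Hence $h_I$ is tame and $\|h_I\|^2\approx1+\sigma_I^2$.

Let $R=W_{I,-I}$. On $\mathcal E$, block elimination gives
$$(z\,\mathrm{Id}-W_{II}-RG^{(I)}R^\top)x_I=h_I,\qquad x_{-I}-x^{(I)}=G^{(I)}R^\top x_I. \tag{1}$$
The first identity says $x_I=(A^{-1})_{II}h_I$, so $\|x_I\|\le(2/\gamma)\|h_I\|$ and $x_I$ is tame. The same argument inside $W^{(I)}$ shows that $x_J^{(I)}$ is tame. The second identity gives
$$\sum_{J\ne I}\|x_J-x_J^{(I)}\|^2\le(6/\gamma)^2\|x_I\|^2\quad\text{on }\mathcal E.$$
Dividing by $k-1$ proves $x_J^{(I)}\approx x_J$. Consequently $\sigma_I^2\approx\|x\|^2/k$.

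Put $\tau_I=\operatorname{tr}G^{(I)}/N$. Condition on $G^{(I)}$ and apply (F3) to $\sqrt N R^\top v$, for $v$ in a $1/4$-net of the unit sphere of size $9^B$. This bounds the $L^p$ norm of $\|RG^{(I)}R^\top-\tau_I\mathrm{Id}\|$ by $O_p(\gamma^{-1}k^{-1/2})$. Also $W_{II}\approx0$, since $\sqrt kW_{II}$ is a GOE matrix of size $B$.

Next we show $\tau_I\approx\rho$. The function
$$\phi(t)=1/(z-\min(t,2+\gamma/2))$$
is nondecreasing, takes values in $[0,2/\gamma]$, and is $4/\gamma^2$-Lipschitz. By (F2), the mean of $\operatorname{tr}\phi(W)/N$ is $\rho+O(\gamma^{-1}N^{-1/4})$. By the Poincaré inequality, its variance is $O(\gamma^{-4}N^{-2})$. By eigenvalue interlacing, it differs from $\tau_I$ by at most $2/(\gamma k)$ on $\mathcal E$. Thus $\tau_I\approx\rho$.

Since $z-\rho=1/\rho$, equation (1) now gives $x_I\approx\rho h_I$. Therefore $\|x_I\|^2\approx\rho^2(1+\|x\|^2/k)$. Averaging over $I$ and dividing by $1-\rho^2$ yields $\|x\|^2/k\approx a$. The last two claims follow. ∎

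### B.3 What the Answers Reveal About a Tile

We add messages to the protocol for the purpose of analysis. Its questions and output are unchanged. Time counts the original questions. Let $\mathcal F_t$ be generated by the diagonal tiles and all messages through time $t$, including the added ones. Put
$$\mu_{IJ}(t)=\mathbb E[Z_{IJ}\mid\mathcal F_t].$$

**Lemma 7.** *Each answer can be followed by almost surely finitely many messages about the same tile, so that the following holds at every stopping time $t$. Given $\mathcal F_t$, the off-diagonal tiles are independent. Moreover:*

**(a)** *For every matrix $Q$, $\operatorname{Var}(\langle Q,Z_{IJ}\rangle\mid\mathcal F_t)\le36\|Q\|_F^2/B$.*

**(b)** *$\mathbb E\sum_{I<J}\|\mu_{IJ}\|_F^2\le4S/B$. The family $\mu_{IJ}$ is tame, and $\|\mu_{IJ}\|_F^2/B\approx0$.*

**(c)** *There are $\mathcal F_t$-measurable $\nu_{IJ}$ with $\overline{\mathbb E}\nu\le10\sqrt\delta$ such that, for every symmetric $Q$,*
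$$\mathbb E\big[\,|\operatorname{tr}(Q(Z_{IJ}^\top Z_{IJ}-\mathrm{Id}))|\ \big|\ \mathcal F_t\big]\le\nu_{IJ}B\|Q\| .$$

*Proof.* Condition on the diagonal tiles. For an off-diagonal tile $e$, let $\xi_e$ list the entries of $\sqrt BZ_e$. The concatenation $\xi$ of these vectors is standard Gaussian.

After a question about $e$, repeat the following *cleanup step* for as long as the conditional covariance of $\xi_e$ has an eigenvalue $s^2>36$. Take a corresponding unit eigenvector $v$, and reveal the integer $U$ nearest to $\langle v,\xi_e\rangle$ minus its conditional mean.

Every message concerns one tile. Each transcript therefore specifies a product event $\prod_eF_e$, which gives conditional independence. Write $\ell_e=\ln(1/\Pr[F_e])$.

The conditional mean of $\xi$ is a martingale. Given $U$, the variable $\langle v,\xi_e\rangle$ lies in an interval of length one. So the conditional expected squared increment of the martingale in a cleanup step is at least $s^2-1/4$. Let $\Gamma$ be the expected sum of squared increments over all cleanup steps. Then $\Gamma\le\mathbb E\|\xi\|^2<\infty$, so cleanup terminates almost surely. This proves (a).

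Compare the law of $U$ with the law on $\mathbb Z$ proportional to $e^{-|j|}$. Given the past, the entropy of $U$ in nats is at most
$$\mathbb E|U|+1\le s+2\le(s^2-1/4)/4 .$$
By the chain rule, the entropy $\mathsf H$ of the final transcript satisfies $\mathsf H\le S\ln2+\Gamma/4$.

For an event $F$, put $w=\mathbb E[\xi\mid F]$. Jensen's inequality gives
$$e^{\|w\|^2}\le\mathbb E[e^{\langle w,\xi\rangle}\mid F]\le e^{\|w\|^2/2}/\Pr[F],$$
so $\|w\|^2\le2\ln(1/\Pr[F])$. Applying this to the final transcript gives $\Gamma\le2\mathsf H$, and hence $\mathsf H\le2S$. The sets $F_e$ only shrink, so at every stopping time
$$\mathbb E\sum_e\ell_e\le2S,\qquad B\,\mathbb E\sum_e\|\mu_e\|_F^2\le4S .$$
Together with (F1), this proves (b).

For (c), let $\|Q\|\le1$ and $X=B\operatorname{tr}(Q(Z_{IJ}^\top Z_{IJ}-\mathrm{Id}))$. Before conditioning, $X$ is a sum of $B^2$ independent terms $q(\zeta^2-1)$, with $|q|\le1$ and $\zeta$ standard Gaussian. Thus $\mathbb Ee^{\theta|X|}\le2e^{2\theta^2B^2}$ for $0<\theta\le1/4$. Jensen's inequality gives
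$$\theta\,\mathbb E[|X|\mid F_e]\le\ell_e+1+2\theta^2B^2 .$$
Take $\theta=\sqrt\delta$ and $\nu_{IJ}=(\ell_e+1)/(\theta B^2)+2\theta$. The bound on $\overline{\mathbb E}\nu$ follows from $\overline{\mathbb E}\ell_e/B^2\le8S/N^2$. ∎

### B.4 No Tile Gets Far Ahead of the Others

Fix a stopping time $t$. Define the deficits
$$D_{IJ}=a-\|\mu_{IJ}x_J^{(I)}\|^2,\qquad D_I=\frac1{k-1}\sum_{J\ne I}D_{IJ},\qquad D=\frac1k\sum_ID_I .$$
They are tame and depend on both the transcript and the true matrix. At time $0$ they all equal $a$.

Let $\mathcal G_I$ be generated by $\mathcal F_t$ and all tiles that do not meet block $I$. Given $\mathcal G_I$, the vector $x^{(I)}$ is fixed, and the tiles $Z_{IJ}$ remain independent with the same laws as given $\mathcal F_t$. Put
$$g_I=\mathbb E[h_I\mid\mathcal G_I]=y_I+\frac1{\sqrt k}\sum_{J\ne I}\mu_{IJ}x_J^{(I)},\qquad \Sigma_I=\operatorname{Cov}(h_I\mid\mathcal G_I).$$
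Independence and Lemma 7(a), with $Q=v(x_J^{(I)})^\top$ for unit vectors $v$, give
$$\|\Sigma_I\|\le36\sigma_I^2/B\le144/(\gamma^2B). \tag{2}$$

For $H\ne I$, we also use
$$h^\circ=h_I-k^{-1/2}Z_{IH}x_H^{(I)}.$$
It satisfies $h^\circ\approx h_I$ and is a function of the tiles other than $\{H,I\}$.

**Lemma 8.** *At every stopping time:*

**(a)** *$\|g_I\|^2\approx1+a-D_I$, and $D_I\gtrsim0$.*

**(b)** *If $Q$ is a tame, $\mathcal F_t$-measurable family of matrices with $\|Q\|_F^2/B\approx0$, then $Qh_I\approx Qg_I$.*

**(c)** *$\|Z_{HI}g_I\|^2\approx\|g_I\|^2$.*

**(d)** *$D_{HI}\gtrsim\rho^2D_I\gtrsim\rho^4D$.*

*Proof.* (a) Before conditioning, $Z_{IJ}$ is independent of $x_J^{(I)}$. Hence $\|Z_{IJ}x_J^{(I)}\|^2\approx\|x_J^{(I)}\|^2\approx a$. By conditional independence,
$$0\le\operatorname{tr}\Sigma_I=\frac1k\sum_{J\ne I}\Big(\mathbb E\big[\|Z_{IJ}x_J^{(I)}\|^2\mid\mathcal G_I\big]-\|\mu_{IJ}x_J^{(I)}\|^2\Big)\approx D_I .$$
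Now use $\|g_I\|^2=\mathbb E[\|h_I\|^2\mid\mathcal G_I]-\operatorname{tr}\Sigma_I$ and Lemma 6.

(b) By (2),
$$\mathbb E[\|Q(h_I-g_I)\|^2\mid\mathcal G_I]\le\|\Sigma_I\|\,\|Q\|_F^2\approx0.$$

(c) Let $Y=Z_{HI}^\top Z_{HI}-\mathrm{Id}$. Before conditioning, $h^\circ$ is independent of $Z_{HI}$, so $(h^\circ)^\top Yh^\circ\approx0$.

Let $g^\circ$ and $\Sigma^\circ$ be the mean and covariance of $h^\circ$ given $\mathcal G_I$. Then $g^\circ\approx g_I$ and $\Sigma^\circ\preceq\Sigma_I$. Conditioning additionally on $Z_{HI}$ changes neither. Taking that conditional expectation gives
$$(g^\circ)^\top Yg^\circ+\operatorname{tr}(Y\Sigma^\circ)\approx0 .$$
The trace is negligible by (2) and Lemma 7(c), applied given $\mathcal G_I$. Thus $g_I^\top Yg_I\approx0$.

(d) Lemma 6 gives $x_I^{(H)}\approx\rho h_I$. By (b) and Lemma 7(b),
$$a-D_{HI}\approx\rho^2\|\mu_{HI}g_I\|^2. \tag{3}$$
Jensen's inequality, (c) and (a) give
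$$\rho^2\|\mu_{HI}g_I\|^2\le\rho^2\,\mathbb E[\|Z_{HI}g_I\|^2\mid\mathcal G_I]\approx\rho^2\|g_I\|^2\approx a-\rho^2D_I .$$
So $D_{HI}\gtrsim\rho^2D_I$. Averaging over $I\ne H$ gives $D_H\gtrsim\rho^2D$, which implies the second inequality. ∎

### B.5 The Average Deficit Falls Slowly

Let $t\le t'$ be stopping times, and mark quantities at $t'$ with a prime. Call a tile $e$ *quiet* if $\|\mu_e'-\mu_e\|_F^2\le1/8$.

**Lemma 9.** *If almost surely at least half of the $m$ tiles are quiet, then $D'\gtrsim(1-72/\sqrt\kappa)D$.*

*Proof.* For a pair $(H,I)$, abbreviate $Z=Z_{HI}$, $\mu=\mu_{HI}$, $g=g_I$, $h=h_I$ and $\Delta=\mu'-\mu$.

*Step 1: three inner products are negligible.* Let $v$ be $g$ or $h^\circ$. Condition on $\mathcal F_t$ and all tiles other than $\{H,I\}$. This fixes $\mu g$ and $v$. By Lemma 7(a), $\langle\mu g,(Z-\mu)v\rangle$ has conditional second moment at most $36\|\mu g\|^2\|v\|^2/B$, so it is negligible. Its expectation given $\mathcal F_{t'}$ and the same tiles is $\langle\mu g,\Delta v\rangle$.

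Similarly, $\langle g,h-g\rangle$ is negligible by (2), and its expectation given $\mathcal G_I'$ is $\langle g,g'-g\rangle$. Therefore
$$\langle\mu g,\Delta g\rangle\approx0,\qquad \langle\mu g,\Delta h^\circ\rangle\approx0,\qquad \langle g,g'-g\rangle\approx0. \tag{4}$$

*Step 2: the progress of one tile.* Lemma 8(b), used at both times, gives $\mu g'\approx\mu h\approx\mu g$ and $\Delta g'\approx\Delta h\approx\Delta h^\circ$. By (4),
$$\|\mu'g'\|^2-\|\mu g\|^2\approx\|\Delta g'\|^2\le2\|\Delta g\|^2+2\|\Delta\|^2\|g'-g\|^2 .$$
For the first term, (4), Jensen's inequality and Lemma 8(c) give
$$\|\Delta g\|^2\approx\|\mu'g\|^2-\|\mu g\|^2\le\mathbb E[\|Zg\|^2\mid\mathcal G_I']-\|\mu g\|^2\approx\|g\|^2-\|\mu g\|^2 .$$
Multiplying by $\rho^2$ and using (3) and Lemma 8(a), we obtain
$$D_{HI}-D'_{HI}\lesssim2(D_{HI}-\rho^2D_I)+2\|\Delta\|^2\|g'-g\|^2. \tag{5}$$
Also, by (4) and Lemma 8(a),
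$$\|g'-g\|^2\approx\|g'\|^2-\|g\|^2\approx D_I-D_I'. \tag{6}$$

*Step 3: averaging.* Put
$$s_{HI}=D_{HI}-\rho^4D,\qquad s_I=D_I-\rho^4D,\qquad \eta=\rho^4(D-D').$$
Both $s_{HI}$ and $s_I$ have average $(1-\rho^4)D$, and both are $\gtrsim0$ by Lemma 8(d). The same lemma at time $t'$ gives
$$D_{HI}-D_{HI}'\lesssim s_{HI}+\eta,\qquad D_I-D_I'\lesssim s_I+\eta. \tag{7}$$
On quiet tiles, (5), (6), (7) and Lemma 8(d) give
$$D_{HI}-D'_{HI}\lesssim2s_{HI}+\tfrac14(s_I+\eta).$$

Let $\theta\ge1/2$ be the fraction of quiet tiles. Average over all pairs, using the last bound on quiet tiles and (7) on the rest. This yields
$$D-D'\lesssim\tfrac94(1-\rho^4)D+(1-\tfrac34\theta)\rho^4(D-D').$$
The coefficient of $D-D'$ on the right lies in $[0,5/8]$. Since $D\gtrsim0$, we conclude that $D-D'\lesssim6(1-\rho^4)D$. Finally, $1-\rho^4\le12/\sqrt\kappa$. ∎

### B.6 Proofs of the Main Results

**Proof of Theorem 3.** Let $t_0=0$. Let $t_{i+1}$ be the first time $t>t_i$ at which $\lfloor m/2\rfloor$ tiles satisfy
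$$\|\mu_e(t)-\mu_e(t_i)\|_F^2>1/8,$$
and call this phase *complete*. If there is no such time, let $t_{i+1}$ be the end of the protocol. A question and its cleanup change only one $\mu_e$, so Lemma 9 applies to every phase.

Let $n$ be the number of complete phases. Each involves at least $m/3$ different tiles, so it starts at least $m/3-1\ge m/4$ visits. Hence $n\le4T/m$. Each also has
$$\sum_e\|\mu_e(t_{i+1})-\mu_e(t_i)\|_F^2\ge m/24.$$
Orthogonality of martingale increments and Lemma 7(b) then give $\mathbb En\le96S/(mB)$. Under either hypothesis, $\mathbb En\le384cL$.

Put $j=\lceil L/500\rceil$. For small enough $c$, Markov's inequality gives $n<j$ with probability at least $39/40$. In that case the protocol has ended by time $t_j$.

At the end of the protocol, let $Q_I$ be the orthogonal projection onto the span of $\hat x_I$. It has rank at most one, so Lemma 8(b) applies. With Lemmas 6 and 8(a),
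$$\|x_I-\hat x_I\|^2\ge\|x_I\|^2-\|Q_Ix_I\|^2\gtrsim a-\rho^2\|g_I\|^2\approx\rho^2D_I .$$

Average over $I$, and apply Lemma 9 to each of the first $j$ phases, starting from $D=a$. The errors add. So there is a random variable $E\ge0$ with $\mathbb EE\le(j+1)\kappa^{C_0}\delta^{c_0}$ such that, whenever $n<j$,
$$\|x-\hat x\|^2/k\ge\rho^2(1-72/\sqrt\kappa)^ja-E .$$
Since $\kappa\ge10^5$ and $\varepsilon\le1/2$,
$$\rho^2(1-72/\sqrt\kappa)^j\ge\exp\!\Big(-\frac{144j+6}{\sqrt\kappa}\Big)\ge\varepsilon^{0.288}e^{-150/\sqrt\kappa}\ge\varepsilon\ge2\varepsilon^2 .$$

Recall that $j\le\Lambda$, $\delta\le3\Lambda^{1-C}$ and $a\ge1$. For large enough $C$, each of the following holds with probability at least $39/40$:

- $E\le\varepsilon^2a/4$, by Markov's inequality;
- $\|x\|^2/k\le5a/4$, by Lemma 6;
- $\mathcal E$, by (F1).

With probability at least $9/10$, all three hold and $n<j$. Then $x=A^{-1}y$ and
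$$\|x-\hat x\|^2\ge\tfrac74\varepsilon^2ak>\varepsilon^2\|x\|^2 .\qquad∎$$

**Proof of Theorem 2.** Fix distinct points and constant nonzero labels. Choose smooth functions $\varphi_i$ with $\varphi_i(u_j)=\mathbf 1[i=j]$, and set
$$K(u,v)=\sum_{i,j}\big((2+\gamma/2)\mathrm{Id}-W\big)_{ij}\varphi_i(u)\varphi_j(v),\qquad \lambda=\gamma/2 .$$
The resulting matrix $A$ is that of Theorem 3. On $\mathcal E$, the kernel is positive semidefinite and the condition number is at most $\kappa$.

Suppose a tiled algorithm uses at most $F=cLN^2d^2/M$ accesses on every valid instance, with $c$ from Theorem 3. On other inputs, stop it if it exceeds this budget. Each visit loads at least $Bd\ge M/10$ words, so
$$T\le F/(Bd)\le cLk^2 .$$

We simulate the algorithm by a tile protocol. At the end of each visit, announce the SRAM contents and the HBM writes made during the visit, with their addresses, in a self-delimiting encoding. These are functions of the visited tile, the diagonal tiles, the coins and earlier announcements. Everything between visits can be reconstructed from the announcements and coins. The number of bits is
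$$S=O(b(F+TM))=O(bF)=O(N^2\Lambda^{1-C}).$$

The hypotheses also give $k\ge\Lambda^C$ and $B\ge\Lambda^C/10$. Taking $C$ sufficiently larger than the constant in Theorem 3, case 1 applies. So with probability at least $9/10$, the instance is valid and the algorithm fails. This contradicts its guarantee. ∎

**Proof of Corollary 4.** Each blackboard bit is a function of one off-diagonal tile, the shared data, the coins and earlier bits. Apply case 2 of Theorem 3, noting that $k^2B=\Theta(N\sqrt P)$. ∎

**Proof of Corollary 5.** Announce the memory state after each off-diagonal tile. With $p\le cL$ passes, this gives a tile protocol with $T\le pm\le cLk^2$ and $S\le pmB^2\Lambda^{-C}\le N^2\Lambda^{1-C}$. For large enough $C$, case 1 of Theorem 3 applies. ∎

**Proof of Proposition 1.** Let $f(t)=\sum_{j<q}c_jT_j(\psi(t))$. On $[1/\kappa,1]$,
$$|1-tf(t)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^q\le\varepsilon/2 .$$
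Hence $\|f(A)y-x\|\le\varepsilon\|x\|/2$, and $|c_j|\le2\max|f|\le4\kappa$.

A rounding error introduced at step $i$ reaches step $j$ multiplied by a Chebyshev polynomial of the second kind in $\psi(A)$, whose norm is at most $j-i+1$. The total rounding error is therefore at most $\mathrm{poly}(N,\kappa,q)\,2^{-b}$. Since $\|x\|\ge1$, words of $O(\log(N\Lambda))$ bits suffice.

Two blocks of points and two vector blocks occupy $2B(d+1)\le4M/5$ words. Each diagonal tile can be handled during a visit that holds its block. Each of the $q=O(L)$ iterations makes $O(k^2Bd)=O(N^2d^2/M)$ accesses, and only a constant number of length-$N$ vectors are kept. ∎
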